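# ONE ANTIPODAL PAIR: A SHORT PROOF AND SHARP DIMENSION BOUND FOR DIRECTIONAL DECISION SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that chooses sensing actions from summaries of $d\times d$ information matrices must retain enough of each matrix to compare the actions in every direction. The main theorem of *Epistemic Forward Models* (Anonymous, 2027) describes such summaries for two cost kernels. Its dimension bounds rest on two separate topological arguments, one on the positive definite cone and one on Grassmann manifolds. We give a simpler proof of the whole theorem. A single eigenvector shows that both kernels distinguish $I_d+U$ from $I_d-U$ whenever $U$ is symmetric with spectral norm one. This observation rules out orthogonally invariant summaries and, through one application of the Borsuk–Ulam theorem, gives both dimension bounds. It also raises the null-exposure bound from $\lfloor d^2/4\rfloor+1$ to the optimal value $d(d+1)/2$. We include the classical counting proof of Borsuk–Ulam, so the argument uses no cited result without proof.

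## 1 INTRODUCTION

A sensing action may resolve some state directions and leave others ambiguous. Anonymous (2027), called the EFO paper below, represents this effect by a positive semidefinite matrix and studies which functions of that matrix support optimal action selection. Its Theorem 1 has four parts: a factorization criterion, an obstruction to rotation-invariant targets, dimension bounds for continuous targets, and a separation between predicting observations and predicting information.

Most of the original proof's machinery serves the dimension bounds. For the ridge kernel, it shows that a sufficient target is injective and applies invariance of dimension. For the null-exposure kernel, it restricts the target to the Grassmannian of $k$-planes, a compact boundaryless manifold of dimension $k(d-k)$. It then combines invariance of domain with compactness and optimizes over $k$. **Can one elementary observation replace both arguments? We show that it can, with three benefits.**

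First, **one proof covers both kernels**. The target only has to separate the two matrices $I_d\pm U$. There is no need to find a manifold on which it is injective, so Grassmannians, invariance of domain, and the optimization over ranks all disappear.

Second, **the same pair proves the obstruction to invariant targets**. For a suitable $U$, the two matrices differ by an exchange of coordinates.

Third, **the resulting bound is optimal**. Both kernels require $d(d+1)/2$ continuous coordinates. For the four-dimensional pose studied in the EFO paper, the null-exposure bound rises from five to ten.

## 2 RELATED WORK

**Decision sufficiency.** The setting and the original theorem are from the EFO paper, whose Appendix A.2 contains the only earlier proof we know. We keep its action-swapping argument for part (i) and its use of a coordinate exchange for part (ii). Our example for part (iv) is a scalar-observation version of its Gaussian example. Our contribution is the pair $I_d\pm U$ and the resulting proof and strengthening of part (iii). Sevetlidis (2026) studies a related notion of sufficiency for supervised decisions.

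**Antipodal lower bounds for continuous representations.** Applying the theorem of Borsuk (1933) to a continuous encoder is an established technique. DeVore et al. (1989) use it to bound nonlinear widths, and Landweber et al. (2015) use it to find large fibers of dimension-reducing maps. Related arguments appear in quantum tomography (Heinosaari et al., 2011) and learning theory (Chornomaz et al., 2024). We borrow this technique. The step specific to the present problem is to center a spectral-norm sphere at the identity, where even the discontinuous null-exposure kernel separates every antipodal pair.

**Combinatorial proofs of Borsuk–Ulam.** The parity argument in Appendix B is due to Fan (1952). Prescott & Su (2003) give a constructive version. We claim no novelty for that appendix.

## 3 WHAT A SUFFICIENT TARGET MUST SEPARATE

Fix $d\ge2$, $\rho>0$, and $\epsilon\in(0,1)$. The space $\mathbb S^d$ of real symmetric $d\times d$ matrices has dimension

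$$D=d(d+1)/2.$$

Its positive semidefinite and positive definite cones are $\mathbb S^d_+$ and $\mathbb S^d_{++}$. The spectral norm is $\|\cdot\|_{\mathrm{op}}$, and $\lambda_1(\Gamma)$ is the largest eigenvalue of $\Gamma$.

For $\Gamma\in\mathbb S^d_+$, let $P^\epsilon_{\mathrm A}(\Gamma)$ be the orthogonal projector onto the sum of the eigenspaces whose eigenvalues are at most $\epsilon\lambda_1(\Gamma)$. This is the ambiguous-subspace projector in Eq. (5) of the EFO paper. In particular, $P^\epsilon_{\mathrm A}(0)=I_d$. The ridge and null-exposure kernels are

$$K_\rho(\Gamma)=(\Gamma+\rho I_d)^{-1},\qquad K_\epsilon(\Gamma)=P^\epsilon_{\mathrm A}(\Gamma).\tag{1}$$

Under a kernel $K$, the cost of $\Gamma$ in a unit direction $g$ is $c_g(\Gamma)=g^\top K(\Gamma)g$.

The matrices arise from observations of a state $x\in\mathbb R^d$. Given a history $H_t$ and an action $A_t=a$, suppose the next observation has law $Y_{t+1}\mid x\sim\mathcal N(\mu(x),W^{-1})$. Its local information increment is $J^\top WJ$, where $J$ is the Jacobian of $\mu$ at $x$.

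**Definition 1** (Decision sufficiency; Anonymous, 2027). A target is a map $T$ from $\mathbb S^d_+$ to any set. It is *decision-sufficient* for $K$ if a single rule $\delta$ achieves

$$\delta\big(g,(T(\Gamma^a))_{a\in\mathcal A}\big)\in\arg\min_{a\in\mathcal A}c_g(\Gamma^a)\tag{2}$$

for all unit vectors $g$ and all finite nonempty families $(\Gamma^a)_{a\in\mathcal A}$ in $\mathbb S^d_+$.

**Theorem 1** (Requirements for directional decisions, sharp form). *The following hold for $K=K_\rho$ and for $K=K_\epsilon$.*

*(i) A target $T$ is decision-sufficient exactly when $K=F\circ T$ for some map $F$ on $T(\mathbb S^d_+)$.*

*(ii) If $T(R\Gamma R^\top)=T(\Gamma)$ for all $\Gamma$ and all orthogonal $R$, then $T$ is not decision-sufficient. This covers every function of the eigenvalues, including trace, effective rank, and regularized log-determinant.*

*(iii) Every continuous decision-sufficient target $T:\mathbb S^d_+\to\mathbb R^q$ has $q\ge D$, and $q=D$ is attained.*

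*(iv) Two linear Gaussian models can share the marginal law $p(Y_{t+1}\mid H_t,A_t=a)$ and have different information increments with respect to $x$. Thus that law does not determine the increment in general.*

Part (iii) contains both of the original bounds, since $D=d^2/2+d/2\ge\lfloor d^2/4\rfloor+1$ for $d\ge2$. The other parts are unchanged. The proof needs only the following fact about the kernels.

**Lemma 1** (Antipodal separation). *If $U\in\mathbb S^d$ and $\|U\|_{\mathrm{op}}=1$, then $I_d\pm U\in\mathbb S^d_+$ and $K(I_d+U)\ne K(I_d-U)$ for both kernels.*

The reason is that some direction is a null vector of one matrix and a top eigenvector of the other. A sufficient target must therefore make $T(I_d+U)-T(I_d-U)$ nonzero on the whole unit sphere. This expression is odd in $U$, so the following classical fact applies.

**Lemma 2** (Borsuk–Ulam; Borsuk, 1933). *Let $S$ be the unit sphere of a real normed space of finite dimension $n\ge1$. If $f:S\to\mathbb R^q$ is continuous, nowhere zero, and odd, meaning $f(-y)=-f(y)$, then $q\ge n$.*

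Appendix A.1 proves Lemma 1 and Theorem 1, and Appendix B proves Lemma 2. The next two statements are by-products that the main proof does not use. The first shows that a target with even one coordinate too few can incur the largest possible null-exposure regret.

**Corollary 1** (Maximal regret below the sharp dimension). *Let $K=K_\epsilon$, and let $T:\mathbb S^d_+\to\mathbb R^q$ be continuous with $q<D$. For every rule $\delta$, there are two actions and a unit query for which $\delta$ selects an action of cost one although the other has cost zero.*

The second shows that excluding singular matrices saves only one coordinate.

**Proposition 1** (Positive definite geometry). *If $\mathbb S^d_+$ is replaced by $\mathbb S^d_{++}$ in Definition 1, the least dimension of a continuous decision-sufficient target for $K_\epsilon$ is $D-1$.*

Both are proved in Appendix A.2.

## 4 DISCUSSION AND CONCLUSION

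The obstruction to invariant targets and both dimension bounds have a common cause: a sufficient target must separate $I_d+U$ from $I_d-U$. Some topological input is unavoidable. Even the original ridge bound implies that no continuous injection $\mathbb R^D\to\mathbb R^{D-1}$ exists, because applying one to the upper-triangular entries of $\Gamma$ would give a sufficient target. Here the topological input is used once and proved by counting.

The bounds are worst-case statements over the full cones. They leave room for smaller targets on the restricted families of matrices that a particular sensor produces, and for good average performance with fewer coordinates.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system.

## REPRODUCIBILITY STATEMENT

All proofs appear in Appendices A and B. No result depends on data or computation.

## A ANTIPODAL SEPARATION AND ITS CONSEQUENCES

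### A.1 Proof of the Sufficiency Theorem

*Proof of Lemma 1.* The eigenvalues of $U$ lie in $[-1,1]$, so those of $I_d\pm U$ lie in $[0,2]$. Some eigenvalue of $U$ is $\pm1$. After replacing $U$ by $-U$ if necessary, choose a unit vector $v$ with $Uv=v$. Then $v$ is a null vector of $I_d-U$ and an eigenvector of $I_d+U$ for its largest eigenvalue, $2$. By Eq. (1),

$$\big(c_v(I_d-U),\ c_v(I_d+U)\big)=\begin{cases}\big(1/\rho,\ 1/(2+\rho)\big),&K=K_\rho,\\[2pt](1,\ 0),&K=K_\epsilon.\end{cases}\tag{3}$$

The two costs differ in each case. □

*Proof of Theorem 1.* **(i)** If $K=F\circ T$, a rule can compute all the costs and select the smallest. Conversely, let $\delta$ satisfy Eq. (2), let $T(G)=T(G')$, and fix a unit vector $g$. The two-action assignments $(G,G')$ and $(G',G)$ give $\delta$ the same input, so it selects $G$ in one and $G'$ in the other. Both choices are optimal, so $c_g(G)=c_g(G')$. Since $g$ was arbitrary and a symmetric matrix is determined by its quadratic form, $K(G)=K(G')$. Thus $K$ factors through $T$.

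By (i) and Lemma 1, every decision-sufficient target satisfies

$$T(I_d+U)\ne T(I_d-U)\qquad\text{for all }U\in\mathbb S^d\text{ with }\|U\|_{\mathrm{op}}=1.\tag{4}$$

**(ii)** For $U=\operatorname{diag}(1,-1,0,\dots,0)$, exchanging the first two coordinates turns $I_d+U$ into $I_d-U$. An orthogonally invariant target therefore violates Eq. (4).

**(iii)** On the spectral-norm unit sphere of $\mathbb S^d$, the map $U\mapsto T(I_d+U)-T(I_d-U)$ is continuous and odd. It is nowhere zero by Eq. (4), so Lemma 2 gives $q\ge D$. The $D$ upper-triangular entries of $\Gamma$ form a continuous sufficient target.

**(iv)** Given the history and action, let $x\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$ be independent. The models $Y_{t+1}=x_1+Z$ and $Y_{t+1}=x_2+Z$ both have marginal law $\mathcal N(0,2)$. Their increments are $e_1e_1^\top\ne e_2e_2^\top$, where $e_j$ is the $j$th coordinate vector. □

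### A.2 Regret and Positive Definite Geometry

*Proof of Corollary 1.* Since $q<D$, Lemma 2 gives a symmetric $U$ with $\|U\|_{\mathrm{op}}=1$ and $T(I_d+U)=T(I_d-U)$. Choose the sign of $U$ and the vector $v$ as in Eq. (3), and query $g=v$. The rule receives the same input under both assignments of $I_d\pm U$ to two actions. Under one of them it selects $I_d-U$, of cost one, over $I_d+U$, of cost zero. □

*Proof of Proposition 1.* The proof of Theorem 1(i) applies unchanged on $\mathbb S^d_{++}$. The kernel $K_\epsilon$ is invariant under positive scaling, so the continuous target $\Gamma/\operatorname{tr}\Gamma$ is sufficient. It takes values in an affine space of dimension $D-1$.

For the lower bound, put $s=1-\epsilon$, and let $U\in\mathbb S^d$ have trace zero and spectral norm one. The matrices $I_d\pm sU$ are positive definite with trace $d$, so their largest eigenvalues are at least one. As before, we may assume $Uv=v$ for a unit vector $v$. Then $(I_d-sU)v=\epsilon v$, while $v$ is a top eigenvector of $I_d+sU$. Hence

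$$K_\epsilon(I_d-sU)v=v,\qquad K_\epsilon(I_d+sU)v=0.$$

For a continuous sufficient $T:\mathbb S^d_{++}\to\mathbb R^q$, the odd map $U\mapsto T(I_d+sU)-T(I_d-sU)$ is therefore nowhere zero. The traceless symmetric matrices have dimension $D-1$, so Lemma 2 gives $q\ge D-1$. □

## B THE CLASSICAL COUNTING ARGUMENT

This appendix recalls the parity proof of Fan (1952). Readers who know the Borsuk–Ulam theorem can skip it.

*Proof of Lemma 2.* For $1\le k\le n$, let

$$\Sigma_k=\{y\in\mathbb R^n:\ \|y\|_1=1,\ y_j=0\text{ for }j>k\}.$$

After choosing a basis and rescaling radially, we may assume $S=\Sigma_n$. After dividing $f(y)$ by $\|f(y)\|_\infty$, we may assume $\|f(y)\|_\infty=1$ everywhere. Give each point $y$ an *index*, the least $i$ with $|f_i(y)|=1$, and a *sign*, the sign of that coordinate. Antipodal points have equal indices and opposite signs.

Triangulate $\Sigma_n$ by its orthant faces and subdivide barycentrically until $\|f(y)-f(z)\|_\infty<2$ for any two vertices of a simplex. Uniform continuity makes this possible. The triangulation is antipodally symmetric and restricts to each hemisphere $\Sigma_k\cap\{y_k\ge0\}$.

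Within a simplex, vertices of equal index now have equal sign. Listing the vertices by nondecreasing index therefore gives a well-defined word of signs, and passing to a facet deletes one letter. Call the simplex *alternating* if its word alternates, and *positive* if its word alternates and begins with $+$.

Let $N_k$ count the positive simplices with $k$ vertices in $\Sigma_k$. Since $\Sigma_1$ is an antipodal pair, $N_1=1$. For $k\ge2$, consider the pairs $(\sigma,\tau)$ in which $\sigma$ is a simplex with $k$ vertices in $\Sigma_k\cap\{y_k\ge0\}$ and $\tau$ is a positive facet of $\sigma$. We count them modulo two in two ways.

- **By $\tau$.** A facet belongs to one such $\sigma$ if it lies in the equator $\Sigma_{k-1}$, and to two otherwise. The count is thus congruent to $N_{k-1}$.
- **By $\sigma$.** If the word of $\sigma$ alternates, only deleting its first or last letter preserves alternation, and exactly one of these deletions gives a positive facet. Otherwise the word has two equal adjacent letters. A positive facet must omit one of them, and both omissions give the same word, so there are zero or two positive facets. The count is thus congruent to the number of alternating $\sigma$ in the hemisphere. This number equals $N_k$, because the antipodal map matches those beginning with $-$ to the positive ones in the opposite hemisphere.

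By induction, $N_n$ is odd, so some simplex with $n$ vertices is alternating. Its consecutive vertices have opposite signs, so its indices increase strictly. These $n$ indices lie in $\{1,\dots,q\}$, which gives $q\ge n$. □
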